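# Mixtures of AR(1) Components: An Elementary Proof of the Uniform Whittle Law and of Sieve Consistency

Claude

*Autonomous unpublished manuscript*

**Abstract**

Xu (2025) fits a mixture of AR(1) spectra and white noise by minimizing the Whittle criterion over a grid of poles $\rho\le 1-\delta_T$, where $\delta_T$ may tend to zero. The main result there is a uniform law of large numbers, followed by sup–norm consistency of the spectrum and weak convergence of the mixing measure. We give a short, self-contained proof based on one inequality: the logarithm of every spectrum in the sieve is $1/\delta_T$–Lipschitz. It yields (i) the uniform law, for the integral and discrete criteria together, at rate $\delta_T^{-2}T^{-1/2}$ in place of $\delta_T^{-5}\sqrt{\log T/T}$; (ii) consistency, with a rate and under weaker conditions; and (iii) localization of the poles. The only probabilistic calculation is the variance of a Gaussian quadratic form.

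## 1 Introduction

A sum of independent AR(1) processes has a spectrum that is a mixture of Poisson kernels. When the fitted poles may approach one, candidate spectra can have tall, narrow peaks and can come close to zero. A consistency proof must control the Whittle criterion over all these candidates. It must also exclude peaks too narrow for the criterion to detect.

**This paper.** A bound on the logarithmic derivative of the kernel does both jobs, and such a bound survives mixing. We use it to reprove the main result of Xu (2025), the shrinking–boundary consistency theorem (Theorem 3.8 there) together with its uniform laws (Lemmas 3.3–3.4). The same proof covers the fixed–boundary and discrete versions (Theorem 3.6 and Corollary 3.9). Xu's separate results on the EM update and on fixed–grid normality are not treated.

**Contributions.**

1. **A uniform law without empirical process theory.** The original proof imports a maximal exponential inequality and an entropy bound for functions of bounded variation. Here one integration by parts removes the supremum over the sieve, and a variance bound finishes the argument.

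2. **Consistency without subsequences.** The original proof passes through tightness, subsequential limits and the Hausdorff moment problem. Here the excess population criterion bounds the sup–norm error directly. This also supplies a step that the original argument leaves open when the boundary shrinks (Remark 3.5).

3. **Weaker conditions.** For grid spacing $\Delta_T$, we need only $T\delta_T^6\to\infty$ and $\Delta_T^2/\delta_T\to0$. Xu assumes $T\delta_T^{10}/\log T\to\infty$ and $\Delta_T/\delta_T^2\to0$.

**Related work.** From Xu (2025) we keep the upper and lower bounds on the kernel, the formula for the excess criterion, the rounding of true poles to the grid, and the use of moments. Dahlhaus and Polonik (2006, 2009) develop the empirical spectral process and its use in nonparametric Whittle estimation. Our comparison of the minimizer with a competitor is the usual basic inequality, as in equation (18) of their 2006 paper. Bardet, Doukhan and León (2008) already avoid entropy conditions for the integrated periodogram, by duality in a Sobolev space. Integration by parts is a classical device of the same kind, and it handles sums over Fourier frequencies equally well. For least squares over Poisson kernel mixtures with a fixed boundary, Berg and Song (2023) prove convergence of the mixing measure, and Song and Berg (2024) prove uniform convergence of the spectrum.

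Our derivative bound is a differential form of Harnack's inequality, and bounding the height of a Lipschitz function by an integral is a standard interpolation argument. The contribution is the observation that these elementary tools suffice. No result from the papers above is invoked in the proofs.

**Organization.** Section 2 fixes the model. Section 3 states the uniform law and the consistency theorem, and Section 4 states localization. Appendix A contains all proofs.

## 2 Model and notation

For $0\le\rho<1$ and a probability measure $F$ with compact support in $[0,1)$, put

$$\phi_\rho(\omega)=\frac{1-\rho^2}{1-2\rho\cos\omega+\rho^2}=1+2\sum_{h\ge1}\rho^h\cos(h\omega),\qquad s_F=\int\phi_\rho\,dF(\rho).\tag{1}$$

The pole $\rho=0$ represents white noise. We write spectra on the scale $s=2\pi f$, where $f$ is the spectral density. Since they are even, we work on $[0,\pi]$.

The observations $y_1,\dots,y_T$, with $T\ge3$, come from a centered stationary Gaussian process of unit variance with spectrum $s^*=s_{F^*}$. The measure $F^*$ is fixed and puts mass $\theta_k^*$ at $\rho_k^*$, where

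$$0=\rho_0^*<\rho_1^*<\dots<\rho_K^*<1,\qquad \theta_0^*\ge0,\qquad\theta_1^*,\dots,\theta_K^*>0.$$

This includes both of Xu's measurement settings, with and without noise. The autocovariances $\gamma(h)=\int\rho^{|h|}\,dF^*$ decay geometrically. The letter $C$ denotes constants that depend only on $F^*$.

## 3 Sieve–Whittle estimation

Let $\mu$ be the uniform probability measure on $[0,\pi]$. Let $\mu_T$ be the uniform probability measure on the frequencies $\omega_j=2\pi j/T$, $1\le j\le M=\lfloor(T-1)/2\rfloor$. Throughout, $\nu$ is either $\mu$ (the integral criterion) or $\mu_T$ (the discrete criterion). With the periodogram $P_T(\omega)=T^{-1}|\sum_{t=1}^T y_te^{-it\omega}|^2$, define

$$\mathcal L_T(s)=\int\Big(\log s+\frac{P_T}{s}\Big)d\nu,\qquad J(s)=\int\Big(\log s+\frac{s^*}{s}\Big)d\mu .$$

These are Xu's criteria, with the additive constant $\log 2\pi$ normalized in the same way in all of them.

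For $0<\delta\le1$, let $\mathcal S_\delta$ be the set of all $s_F$ with $F$ a probability measure on $[0,1-\delta]$. It contains every sieve with boundary $1-\delta$, whatever the grid.

**Lemma 3.1** (Logarithmic derivative). *Every $s\in\mathcal S_\delta$ satisfies, on $[0,\pi]$,*

$$s\ge\frac\delta2,\qquad -\frac1\delta\le(\log s)'\le0,\qquad |(1/s)'|\le\frac2{\delta^2}.$$

### 3.1 A uniform Whittle LLN via integration by parts

**Theorem 3.2** (Uniform law). *For either criterion there is a random variable $R_T\ge0$ with $\mathbb ER_T\le CT^{-1/2}$ such that, for all $\delta\in(0,1]$,*

$$\sup_{s\in\mathcal S_\delta}|\mathcal L_T(s)-J(s)|\le\frac{R_T}{\delta^2}.$$

In particular, the supremum over a sieve with boundary $1-\delta_T$ is $O_{\mathbb P}(\delta_T^{-2}T^{-1/2})$.

### 3.2 Consistency on both boundaries

Let $\mathcal G_T\subset[0,1-\delta_T]$ be a finite grid containing $0$, and suppose each true pole lies within $\Delta_T$ of it. For a grid spanning the interval, $\Delta_T$ may be taken to be the mesh. Let $\hat F_T$ be any minimizer of $\mathcal L_T(s_F)$ over probability measures on $\mathcal G_T$, and write $\hat s_T=s_{\hat F_T}$.

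The next lemma says that an error at one frequency persists over an interval, where the criterion detects it.

**Lemma 3.3** (The criterion controls the sup–norm). *If $s,s^*\in\mathcal S_\delta$, then*

$$J(s)-J(s^*)\ge\frac{\delta}{24\pi}\,\min\big\{1,\|\log(s/s^*)\|_\infty\big\}^3.$$

**Theorem 3.4** (Consistency). *Suppose that $\rho_K^*\le1-\delta_T$ for all large $T$, and that*

$$T\delta_T^6\to\infty,\qquad \Delta_T^2/\delta_T\to0.\tag{2}$$

*Then, for either criterion,*

$$\|\hat s_T-s^*\|_\infty=O_{\mathbb P}\Big((T\delta_T^6)^{-1/6}+(\Delta_T^2/\delta_T)^{1/3}\Big)=o_{\mathbb P}(1),$$

*and $\hat F_T\Rightarrow F^*$ in probability.*

Xu's fixed–boundary Assumption 3.5 has $\delta_T$ constant and $\Delta_T\to0$. The shrinking–boundary Assumption 3.7 includes $\delta_T^{-5}\sqrt{\log T/T}\to0$ and $\Delta_T\delta_T^{-2}\to0$. Each requires that the boundary cover the true poles, and each implies (2).

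**Remark 3.5** (Weak convergence is not enough). Xu's route from mixing measures to the sup–norm is Lemma A.3(ii) of that paper, which assumes a fixed boundary. On a shrinking boundary the implication fails. The spectra $s_T=(1-\delta_T)s^*+\delta_T\phi_{1-\delta_T}$ have mixing measures converging to $F^*$, and $J(s_T)\to J(s^*)$ by bounded convergence, yet $s_T(0)\to s^*(0)+2$. Lemma 3.3, combined with the rate in Theorem 3.2, shows that the estimator does not develop such a peak.

## 4 Localization and barycentric poles

**Corollary 4.1** (Local mass and barycenter). *Assume the conditions of Theorem 3.4. Let the interval $B$ be a neighborhood of $\rho_k^*$ in $[0,1]$ whose closure contains no other true pole. Then*

$$\hat F_T(B)\xrightarrow{\mathbb P}\theta_k^*,\qquad\text{and, if }\theta_k^*>0,\qquad \frac{\int_B\rho\,d\hat F_T}{\hat F_T(B)}\xrightarrow{\mathbb P}\rho_k^*.$$

This recovers Theorem 4.1 and Corollaries 4.2–4.3 of Xu (2025).

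## Conclusions

The sieve enters the stochastic analysis only through a lower bound on its spectra and a Lipschitz bound on their logarithms. These make the sampling error of the criterion uniformly small, and they force any sup–norm error to increase the population criterion. The number of grid points plays no role. We do not claim that the exponents in (2) are optimal.

## A Proofs for main results

*Proof of Lemma 3.1.* For $\rho\le1-\delta$ we have $\phi_\rho\ge(1-\rho)/(1+\rho)\ge\delta/2$. For $\omega\in[0,\pi]$, the inequality $a^2+b^2\ge2ab$ gives

$$1-2\rho\cos\omega+\rho^2=(1-\rho\cos\omega)^2+(\rho\sin\omega)^2\ge2\delta\rho\sin\omega .$$

Hence

$$0\le-\phi_\rho'=\frac{2\rho\sin\omega}{1-2\rho\cos\omega+\rho^2}\,\phi_\rho\le\frac{\phi_\rho}{\delta}.$$

Integrating against $F$ gives $s\ge\delta/2$ and $0\le-s'\le s/\delta$. The last bound follows from $(1/s)'=-(\log s)'/s$. □

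*Proof of Theorem 3.2.* For $x\in[0,\pi]$ put

$$Z(x)=\int_{[x,\pi]}(P_T-\mathbb EP_T)\,d\nu .$$

We first bound its variance. Write $\int_{[x,\pi]}P_T\,d\nu=y^\top Ay$, where $y=(y_1,\dots,y_T)^\top$ and $A$ is real, symmetric and nonrandom. Parseval's identities read $\int P_T\,d\mu=|y|^2/T$ and $\sum_{j=0}^{T-1}P_T(2\pi j/T)=|y|^2$. Since $M\ge T/4$, for either choice of $\nu$ they give

$$0\le y^\top Ay\le4|y|^2/T\qquad\text{for all }y\in\mathbb R^T.$$

The covariance matrix $\Sigma$ of $y$ has operator norm at most $\sum_h|\gamma(h)|\le C$. So the eigenvalues $\lambda_1,\dots,\lambda_T$ of $\Sigma^{1/2}A\Sigma^{1/2}$ lie in $[0,C/T]$. The form $y^\top Ay$ has the law of $\sum_i\lambda_i\xi_i^2$ with independent standard normal $\xi_i$, and therefore

$$\mathbb EZ(x)^2=2\sum_i\lambda_i^2\le C/T\qquad\text{for every }x.\tag{3}$$

Now take $s\in\mathcal S_\delta$ and write

$$\mathcal L_T(s)-J(s)=\int\frac{P_T-\mathbb EP_T}{s}\,d\nu+\int\frac{\mathbb EP_T-s^*}{s}\,d\nu+\int\Big(\log s+\frac{s^*}{s}\Big)d(\nu-\mu).$$

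We bound the three terms using Lemma 3.1.

*Fluctuation.* Substitute $1/s(\omega)=1/s(0)+\int_0^\omega(1/s)'(x)\,dx$ and exchange the integrals. The first term then has absolute value

$$\Big|\frac{Z(0)}{s(0)}+\int_0^\pi(1/s)'(x)\,Z(x)\,dx\Big|\le\frac2{\delta^2}\Big(|Z(0)|+\int_0^\pi|Z(x)|\,dx\Big).$$

*Bias.* Since $\mathbb EP_T(\omega)=\sum_{|h|<T}(1-|h|/T)\gamma(h)e^{-ih\omega}$, we have $\|\mathbb EP_T-s^*\|_\infty\le T^{-1}\sum_h|h\gamma(h)|\le C/T$. The second term is thus at most $C/(\delta T)$ in absolute value.

*Discretization.* The third term vanishes if $\nu=\mu$. If $\nu=\mu_T$, it is the error of a Riemann sum, because $2M\le T\le2M+2$ places $\omega_j$ in $[(j-1)\pi/M,\,j\pi/M]$. The integrand has derivative bounded by $C/\delta^2$, so the error is at most $C/(\delta^2T)$.

The stated inequality therefore holds with

$$R_T=2|Z(0)|+2\int_0^\pi|Z(x)|\,dx+\frac CT,$$

which depends on neither $s$ nor $\delta$. By (3), $\mathbb ER_T\le CT^{-1/2}$. □

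*Proof of Lemma 3.3.* With $u=\log(s/s^*)$ and $\psi(v)=e^{-v}-1+v$,

$$J(s)-J(s^*)=\int\psi(u)\,d\mu.\tag{4}$$

The function $\psi$ is nonnegative, decreases on $(-\infty,0]$ and increases on $[0,\infty)$. Its Taylor series gives $v^2/3\le\psi(v)\le v^2$ for $|v|\le1$.

Let $m=\min\{1,\|u\|_\infty\}$. Both $(\log s)'$ and $(\log s^*)'$ lie in $[-1/\delta,0]$, so $|u'|\le1/\delta$. Hence $|u|\ge m/2$ on a subinterval of $[0,\pi]$ of length $\delta m/2$ having a maximizer of $|u|$ as an endpoint. That interval has $\mu$–measure $\delta m/(2\pi)$, and $\psi(u)\ge m^2/12$ on it. □

*Proof of Theorem 3.4.* Take $T$ large. Move each atom of $F^*$ to a nearest point of $\mathcal G_T$, and call the resulting spectrum $s_T^\circ$. By (2), $\Delta_T\to0$, so the moved poles lie in the fixed interval $[0,(1+\rho_K^*)/2]$. On this interval $\partial_\rho\log\phi_\rho(\omega)$ is bounded uniformly in $\omega$, by continuity. Each kernel therefore changes by a factor between $e^{-C\Delta_T}$ and $e^{C\Delta_T}$, and so does the mixture. By (4),

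$$J(s_T^\circ)-J(s^*)\le C\Delta_T^2 .$$

Let $m_T=\min\{1,\|\log(\hat s_T/s^*)\|_\infty\}$. Since $\mathcal L_T(\hat s_T)\le\mathcal L_T(s_T^\circ)$, Lemma 3.3 and Theorem 3.2 give, for every minimizer,

$$\frac{\delta_T\,m_T^3}{24\pi}\le J(\hat s_T)-J(s^*)\le\frac{2R_T}{\delta_T^2}+C\Delta_T^2 .$$

By Markov's inequality, $m_T^3=O_{\mathbb P}(\delta_T^{-3}T^{-1/2}+\Delta_T^2/\delta_T)$, which is $o_{\mathbb P}(1)$ by (2). On the event $m_T<1$, whose probability tends to one,

$$\|\hat s_T-s^*\|_\infty\le\|s^*\|_\infty(e^{m_T}-1)\le Cm_T .$$

This proves the rate.

Finally, (1) gives $\int\rho^h\,dF=\int s_F(\omega)\cos(h\omega)\,d\mu(\omega)$ for each integer $h\ge0$. Thus

$$\Big|\int\rho^h\,d(\hat F_T-F^*)\Big|\le\|\hat s_T-s^*\|_\infty\xrightarrow{\mathbb P}0 .$$

Polynomials are dense in $C[0,1]$ and both measures have mass one. Hence $\int g\,d\hat F_T\to\int g\,dF^*$ in probability for every continuous $g$, which is weak convergence in probability. □

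*Proof of Corollary 4.1.* Choose continuous functions $g_-\le\mathbf 1_B\le g_+$ on $[0,1]$ that agree with $\mathbf 1_B$ at every true pole. For $h=0,1$, the integral $\int_B\rho^h\,d\hat F_T$ lies between $\int\rho^hg_-\,d\hat F_T$ and $\int\rho^hg_+\,d\hat F_T$. By Theorem 3.4, both bounds converge in probability to $\theta_k^*$ when $h=0$ and to $\theta_k^*\rho_k^*$ when $h=1$. Taking the ratio gives the second claim. □
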